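# Linear Self-Attention Learns Histograms in Its Original Parametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow for a single linear self-attention layer on histogram tasks. The existing convergence theorem concerns a surrogate loss, merges the weight matrices in pairs, freezes the embedding, and transfers to the attention loss only through an unproved assumption. We prove exponential convergence for the attention loss itself. With query, key, value and output matrices trained separately on a random dataset, it holds from almost every initialization once the width is at least the alphabet size, which is optimal. When the embedding is also trained, it holds almost everywhere in an explicit cone that contains a standard Gaussian initialization with high probability. Some such restriction is necessary: a trained embedding can create saddle points that attract an open set.

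## 1 Introduction

Analyses of how self-attention is trained usually merge or freeze some of its weight matrices. This preserves the functions that the layer can represent, but it changes the dynamics.

Our starting point is the paper *Towards analyzing self-attention via linear neural networks*, cited below as (Anon.). It studies the histogram task of Weiss et al. (2021) and its variants. It shows that linear attention acts on symbol counts as a *DF-linear network* $Q\,\mathrm{Diag}(v)$, a diagonal layer followed by a full one. Its Theorem 1 gives the rate $O(t^\gamma e^{-2\alpha t})$, with $\gamma\in\{0,1\}$, for the surrogate loss
$$\ell_{\rm df}(Q,v)=\tfrac12\|Q\,\mathrm{Diag}(v)-M\|^2 .$$
That paper poses two problems. The first is to prove its Assumption 3.1, which transfers this rate to the attention loss. The second is to allow the original weight matrices in place of $Q$ and $v$, possibly by taking the width large.

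We solve both, and large width is not needed. Theorem 1 proves exponential convergence for the attention loss in the original parametrization, at the smallest width that can represent the basic histogram. It covers singular targets and trained embeddings, and it places no restriction on the overall scale of the initialization. Proposition 4.1 shows that with a trained embedding, convergence from almost every initialization is false in general.

The attention loss couples the columns of $Q$, so the explicit integration used in (Anon.) is unavailable. We argue geometrically. The main difficulties are to keep the weights bounded when the embedding is shared by three factors, and to exclude degenerate critical points that the Hessian cannot detect.

## 2 Preliminaries

### 2.1 Notations

We write $D_v=\mathrm{Diag}(v)$. The $j$-th column of a matrix $Z$ is $Z_j$, and $Z^+$ is its pseudoinverse. Norms and inner products are Euclidean or Frobenius. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order. A *null* set has Lebesgue measure zero.

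### 2.2 Transformers

The alphabet is $[d]$, with $d\ge2$. A string of length $N$ is encoded by its one-hot matrix $X\in\mathbb R^{N\times d}$. Put $p=d_{\rm emb}$ and $m=d_{\rm model}$. The weights are
$$W_E\in\mathbb R^{d\times p},\qquad W_Q,W_K,W_V\in\mathbb R^{p\times m},\qquad W_F\in\mathbb R^m .$$
The output is $XQX^TXv$, where
$$A=W_EW_Q,\qquad B=W_EW_K,\qquad Q=AB^T,\qquad v=W_EW_VW_F .$$
We write $b_j=B^Te_j$. We consider three choices of the trained parameter $\theta$:

1. The *merged model* trains $(Q,v)$ directly, as in (Anon.).
2. The *factored model* fixes $W_E=I_d$ and trains $W_Q,W_K,W_V,W_F$.
3. The *full model* trains all five matrices.

Given $n$ examples $(X,y)$, training is the gradient flow $\dot\theta=-\nabla\ell(\theta)$ of
$$\ell(\theta)=\frac1{2n}\sum_{(X,y)}\|XQX^TXv-y\|^2 .$$
The flow exists for all $t\ge0$, because $\|\theta_t-\theta_0\|^2\le t\,\ell(\theta_0)$.

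### 2.3 Gradient flows

We use the following known results. In (F1), (F2) and (F4), $\ell$ is any polynomial.

**(F1)** A trajectory with an accumulation point converges to a critical point $\sigma$. For large $t$, its remaining length is at most $C(\ell(\theta_t)-\ell(\sigma))^\kappa$, for some $C,\kappa>0$ (Łojasiewicz; see Kurdyka et al., 2000, §§0–1).

**(F2)** A nonconstant trajectory converging to $\sigma$ has a *limit direction* $\omega=\lim(\theta_t-\sigma)/\|\theta_t-\sigma\|$ (Kurdyka et al., 2000). If instead $\|\theta_t\|\to\infty$, then the tail of the curve $\theta_t/\|\theta_t\|$ has finite length (Grandjean, 2007, Theorem 5.1).

**(F3)** For a $C^2$ vector field, consider the equilibria whose linearization has an eigenvalue of positive real part. The points whose trajectories converge to such an equilibrium form a null set. This is the centre-stable manifold theorem (Shub, 1987, Theorem III.7), applied on a countable cover of those equilibria.

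**(F4)** Let $\sigma$ be a critical point with positive semidefinite Hessian. Some neighbourhood $U$ of $\sigma$ contains a locally invariant *centre manifold* $\mathcal C$, of any prescribed finite smoothness, with $T_\sigma\mathcal C=\ker\nabla^2\ell(\sigma)$. There is a $C^1$ submersion $\pi:U\to\mathcal C$ that fixes $\mathcal C$ and commutes with the flow. Along any trajectory that stays in $U$, $\|\theta_t-\pi(\theta_t)\|$ decays exponentially. In particular, $\mathcal C$ contains all critical points in $U$ (Shilnikov et al., 1998, Chapter 5).

Flow maps are local diffeomorphisms. Hence the initial points whose trajectories eventually stay in a given null set also form a null set.

## 3 From self-attention to linear neural networks for histograms

### 3.1 Histogram tasks

Let $c=X^T\mathbf 1$ be the vector of symbol counts. A histogram task has labels $y=XMc$ for a fixed $M\in\mathbb R^{d\times d}$. The equality, less-than and threshold tasks have, respectively,
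$$M_{aj}=\mathbb 1_{a=j},\qquad M_{aj}=\mathbb 1_{j\le a},\qquad M_{aj}=\mathbb 1_{|a-j|\le D}.$$
Throughout, **$M$ has no zero column**, which Theorem 1 of (Anon.) also requires. We allow $M$ to be singular, as it is for the threshold task with $d=5$ and $D=1$.

### 3.2 Reduction to DF-linear networks

Let $T_{ajl}$ be the average of $c_ac_jc_l$ over the dataset, and let $H_a=(T_{ajl})_{j,l}$. Let $\mathcal H$ be the operator that multiplies row $a$ of a matrix by $H_a$. Since $X^TX=D_c$, Lemma 3.1 of (Anon.) can be written as
$$\ell=F\circ\Phi,\qquad \Phi(\theta)=QD_v,\qquad F(W)=\tfrac12\langle W-M,\mathcal H(W-M)\rangle .$$

Call the dataset **spanning** if $\mu:=\min_a\lambda_{\min}(H_a)>0$. This says exactly that zero loss forces $W=M$.

For $S\subseteq[d]$, let $W^S$ minimize $F$ among matrices whose columns outside $S$ vanish, and put $G^S=\nabla F(W^S)$. Call a spanning dataset **nondegenerate** if

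* (N1) $G^\emptyset=\nabla F(0)$ has no zero column, and
* (N2) $(W^S)^TG^S\ne0$ for every nonempty proper subset $S$.

Random datasets have these properties, as we prove in Appendix A.2.

**Lemma 3.1.** *Draw the $n$ strings independently from a common distribution.*

1. *If $N\ge3$ and every string has positive probability, then the dataset is nondegenerate with probability tending to $1$ as $n\to\infty$.*
2. *Suppose the strings are uniform, $M$ has entries in $\{0,1\}$, and $N\ge4+\sqrt{2d}$. Then the dataset is nondegenerate with probability at least $1-\delta$ once $n\ge(dN)^C\log(2/\delta)$, where $C$ is an absolute constant.*

## 4 Convergence analysis of linear self-attention

Define
$$C_E=W_E^TW_E-W_QW_Q^T-W_KW_K^T-W_VW_V^T,$$
$$C_Q=W_Q^TW_Q-W_K^TW_K,\qquad C_V=W_V^TW_V-W_FW_F^T .$$
These matrices are conserved in the full model, and the last two are conserved in the factored model (Lemma A.1).

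**Theorem 1.** *In each case below, for almost every admissible initialization, gradient flow converges to a point $\theta_\infty$ with $\Phi(\theta_\infty)=M$. Moreover,*
$$\ell(\theta_t)+\|\theta_t-\theta_\infty\|\le Ce^{-\lambda t}$$
*for constants $C,\lambda>0$ that depend on the data and the initialization.*

*(a) **Merged model.** The dataset is spanning, and all initializations are admissible. In this case $\ell(\theta_t)=O(e^{-2\mu\alpha t})$, where*
$$\alpha=\min_j\Big(\sqrt{\|M_j\|^2+\beta_j^2/4}-\beta_j/2\Big),\qquad \beta_j=\|Q_j(0)\|^2-v_j(0)^2 .$$

*(b) **Factored model.** Either the dataset is nondegenerate and $m\ge d$, or it is spanning and $m\ge2d-1$. All initializations are admissible.*

*(c) **Full model.** The dataset is nondegenerate and $m,p\ge d$. The admissible initializations form the open cone*
$$\lambda_d(C_E)>0,\qquad \lambda_{\min}(C_V)<0. \tag{1}$$

The proof has four steps. We show that trajectories converge, classify the possible limits, exclude the non-strict saddles, and finally exclude slow convergence. The last two steps use Theorem 2 of Section 5.

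*Proof.* In case (b), let $\Omega$ be the set where $\operatorname{rank}C_Q=\min(m,2d)$ and $\operatorname{rank}C_V\ge d$. It is nonempty and defined by the nonvanishing of minors, so it is open and has full measure. In case (c), let $\Omega$ be the cone (1). By conservation, a trajectory starting in $\Omega$ stays there, and so do its limit points.

The map $\theta\mapsto(A,B,v)$ is a submersion on $\Omega$. In case (b), this could fail only if $W_F=0$ and $\operatorname{rank}W_V<d$, which would force $\operatorname{rank}C_V<d$. In case (c), it follows from
$$\sigma_d(W_E)^2\ge\lambda_d(C_E)>0,\qquad \|W_F\|^2\ge-\lambda_{\min}(C_V)>0. \tag{2}$$
Thus $A,B,v$ may be used as part of a local coordinate system.

**Step 1: every trajectory under consideration converges.** The loss decreases and $\mu>0$, so $\Phi(\theta_t)$ is bounded. By (F1), it suffices to rule out $R:=\|\theta_t\|\to\infty$.

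In case (a), the products $|v_j|\|Q_j\|$ are bounded and the differences $\|Q_j\|^2-v_j^2$ are constant. Hence $\theta_t$ is bounded.

In case (b), suppose $R\to\infty$ and take a limit point of $\theta_t/R$. By homogeneity, $\Phi$ and all the conserved quantities of Lemma A.1 vanish there. At that point, $C_Q=0$ gives $\|Q_j\|=\|Bb_j\|\ge\|b_j\|^2$. Also, $C_V=0$ makes the rows of $W_V$ parallel to $W_F$, with $\|W_V\|=\|W_F\|$. Hence $|v_j|\ge\|W_V^Te_j\|^2=\|b_j\|^2$. Now $\Phi=0$ forces $B=0$, and then all four matrices vanish. This is impossible for a unit vector.

In case (c), suppose $R\to\infty$. Conservation of $C_E$ gives a constant $c_0$ such that
$$W_QW_Q^T+W_KW_K^T\preceq W_E^TW_E+c_0I. \tag{3}$$
We claim that $\|b_j\|=O(R)$ whenever $|v_j|\ge1$. Put $x=W_Qb_j$. Then $W_Ex=Q_j$ is bounded, so (3) gives $\|W_Q^Tx\|=O(1+\|x\|)$. From $\|x\|^2=\langle b_j,W_Q^Tx\rangle$ we get $\|x\|=O(1+\|b_j\|)$. Since $\|W_Kb_j\|^2=\|x\|^2-b_j^TC_Qb_j$, the same bound holds for $\|W_Kb_j\|$. The claim now follows from
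$$\|b_j\|^2=\langle W_E^Te_j,W_Kb_j\rangle=O\big(R(1+\|b_j\|)\big).$$

Let $\Pi$ project onto the coordinates with $|v_j|\ge1$. Define a tangent vector $\zeta$ whose only nonzero components are
$$\delta W_K=W_E^+\Pi B,\qquad \delta W_V=W_E^+(I-\Pi)v\,W_F^T/\|W_F\|^2 .$$
It produces $\delta B=\Pi B$ and $\delta v=(I-\Pi)v$, so $D\Phi[\zeta]=\Phi$. The claim and (2) give $\|\delta W_K\|=O(R)$ and $\|\delta W_V\|=O(1)$. By (2) and (3), $W_K^TW_E^+$ is bounded. Therefore
$$\|\zeta\|=O(R),\qquad \langle\zeta,\theta\rangle=O(R).$$

The map $\Phi$ is homogeneous of degree $7$, so $D\Phi[\theta-7\zeta]=0$. Hence $\langle\dot\theta,\theta-7\zeta\rangle=0$. With $\theta=Ru$, this reads
$$\dot R\,\big(R-7\langle u,\zeta\rangle\big)=7R\langle\dot u,\zeta\rangle .$$
Since $\langle u,\zeta\rangle=O(1)$, we obtain $|\dot R|/R=O(\|\dot u\|)$. The curve $u$ has finite length by (F2), so $\log R$ is bounded, a contradiction.

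**Step 2: the possible limits.** By (F3), for almost every initialization the limit has a positive semidefinite Hessian. At such a limit put $W=\Phi(\theta)$ and $G=\nabla F(W)$, and suppose $G\neq0$.

Call a variation *flat* if it changes only one factor and has $\delta W=0$. The loss is constant along a flat variation. By semidefiniteness, its Hessian pairing with every other variation is zero.

In case (a), stationarity gives $GD_v=0$. If $G_j\ne0$, then $v_j=0$, so the variation $\delta Q_j=G_j$ is flat. Its pairing with $\delta v=e_j$ is $\|G_j\|^2$, a contradiction.

In cases (b) and (c), the Hessian form is
$$\langle\delta W,\mathcal H\delta W\rangle+2\big\langle G,\ \delta A\,\delta B^TD_v+\delta A\,B^TD_{\delta v}+A\,\delta B^TD_{\delta v}\big\rangle .$$
We first show that $GD_v=0$. Stationarity gives $A^TGD_v=0$. If $GD_v\ne0$, then $\operatorname{rank}A<d\le m$, so $Az=0$ for a unit vector $z$. The variation $\delta B=yz^T$ is flat. Pairing it with $\delta A=xz^T$ gives $x^TGD_vy=0$ for all $x,y$, a contradiction.

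Thus $W=W^S$, where $S$ is the support of $v$, and $S\ne[d]$. For $j\notin S$, every variation of $b_j$ is flat. Pairing with $\delta v=e_j$ gives $A^TG_j=0$. Consequently
$$A^TG=0,\qquad W^TG=0,\qquad \operatorname{rank}A<d .$$

Consider case (b) with $m\ge2d-1$. Then $\operatorname{rank}A+\operatorname{rank}B\ge\operatorname{rank}C_Q\ge2d-1$, so $B$ has rank $d$. Choose $j$ with $G_j\ne0$, and $z$ with $Bz=e_j$. Since $v_j=0$, the variation $\delta A=G_jz^T$ is flat. Its pairing with $\delta v=e_j$ is $\|G_j\|^2$, a contradiction.

In the remaining cases the dataset is nondegenerate. By (N2), $S=\emptyset$, so every $\delta A$ is flat. Pairing with $\delta v=e_j$ gives $G_jb_j^T=0$, and (N1) gives $B=0$. In case (b), this makes $\operatorname{rank}C_Q<d$, which is excluded. In case (c), the limit lies in the manifold
$$\mathcal N=\{\theta\in\Omega:\ v=0,\ B=0,\ A^TG^\emptyset=0\}.$$

**Step 3: almost no trajectory converges to $\mathcal N$.** We have
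$$f:=\ell-F(0)=\sum_jv_j\langle A^TG^\emptyset_j,b_j\rangle+\tfrac12\langle W,\mathcal HW\rangle .$$
The last term is $O(\|v\|^2\|B\|^2)$. So the derivatives of $f$ of order below three vanish on $\mathcal N$, and the cubic Taylor term at $\sigma\in\mathcal N$ is
$$P_\sigma=\sum_j\delta v_j\,\langle\delta A^TG_j^\emptyset,\delta b_j\rangle .$$

The set $\mathcal N$ is null, so consider a nonconstant trajectory tending to $\sigma\in\mathcal N$, with limit direction $\omega$. We claim that $w:=Dv(\sigma)[\omega]$ is nonzero.

For fixed $A$ and $B$, the function $f$ is convex in $v$ and vanishes at $v=0$. Along the tail of the trajectory this gives
$$0<f\le\langle\partial_vf,v\rangle\le C\|v\|\|\nabla\ell\| .$$
Let $s$ be the remaining length, so that $s\ge\|\theta_t-\sigma\|$ and $df/ds=\|\nabla\ell\|$. If $w=0$, then $\|v\|=o(s)$, and hence $d\log f/d\log s\to\infty$. Then $f=O(s^K)$ for every $K$, contradicting (F1). This proves the claim.

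On variations with $\delta v=0$, the Hessian of $P_\sigma$ at $\omega$ equals $2\sum_jw_j\langle\delta A^TG_j^\emptyset,\delta b_j\rangle$. By (N1) this is a nonzero bilinear form in $(\delta A,\delta B)$, so it takes negative values. Theorem 2, with $k=3$, shows that these trajectories start in a null set.

In all three cases, almost every admissible trajectory therefore converges to a point with $\Phi=M$. At that point every $v_j$ is nonzero, because $M$ has no zero column.

**Step 4: the rate.** In case (a),
$$\dot\ell\le-\|GD_v\|^2\le-2\mu\,(\min_jv_j^2)\,\ell .$$
The limit of $v_j^2$ is the positive root of $x(x+\beta_j)=\|M_j\|^2$, so $\min_jv_j^2\to\alpha$. Thus $\ell$ decays exponentially, and so does $\|\dot\theta\|=O(\sqrt\ell)$. It follows that $\min_jv_j^2-\alpha$ is integrable, which gives $\ell=O(e^{-2\mu\alpha t})$.

In cases (b) and (c), put $Y=B^TD_v$, so that $\Phi=AY$. The map $\theta\mapsto(A,Y)$ is a submersion near $\Phi^{-1}(M)\cap\Omega$. Partition this semialgebraic set into finitely many analytic manifolds, on each of which $J=D\Phi$ has constant rank. Fix one of them, $\mathcal M$, and cover it by countably many small neighbourhoods $U$ as in (F4).

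Suppose $\theta_t\to\sigma\in\mathcal M\cap U$. If $\pi(\theta_t)$ is constant, then $\theta_t$ and $\ell$ converge exponentially. Preimages of null sets under the submersion $\pi$ are null. It therefore suffices to show that the nonconstant trajectories in $\mathcal C$ that converge to a point of $\mathcal M\cap U$ form a null subset of $\mathcal C$. They are gradient trajectories of $\ell|_{\mathcal C}$ for the induced metric, and we check the hypotheses of Theorem 2 with $k=4$.

At $\sigma\in\mathcal M\cap U$, the space $T_\sigma\mathcal C$ is invariant under the Hessian $J^T\mathcal HJ$. If $U$ is small, the eigenvalues on this space are close to zero. By constant rank, the nonzero eigenvalues of the Hessian are bounded away from zero. Comparing dimensions gives $T_\sigma\mathcal C=\ker J$. Hence the derivatives of $\ell|_{\mathcal C}$ of order below four vanish on $\mathcal M\cap U$.

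To compute the quartic term, let $\Pi_1$ and $\Pi_2$ project orthogonally onto $\ker A^T$ and $\ker Y$ at $\sigma$. Then
$$\operatorname{range}J=\{Z:\Pi_1Z\Pi_2=0\}.$$
Take a curve in $\mathcal C$ through $\sigma$, with parameter $s$ and velocity $\xi$, and let $(\delta A,\delta Y)$ be the variation induced by $\xi$. Along it,
$$\Phi-M=s^2\Delta+O(s^3),\qquad \Delta\in\delta A\,\delta Y+\operatorname{range}J .$$
So $\nabla\ell=s^2J^T\mathcal H\Delta+O(s^3)$. But $\nabla\ell$ is tangent to $\mathcal C$, so it equals the gradient of $\ell|_{\mathcal C}$, which is $O(s^3)$. Thus $\Delta$ is the unique element of its coset that is $\mathcal H$-orthogonal to $\operatorname{range}J$. In particular, it is a linear function of $\Pi_1\delta A\,\delta Y\Pi_2$. The quartic term therefore has the form
$$P_\sigma(\xi)=q(\Pi_1\,\delta A\,\delta Y\,\Pi_2)$$
for a quadratic form $q$.

Let $\omega$ be the limit direction of a nonconstant trajectory in $\mathcal C$ tending to $\sigma$. Lemma A.2 gives $\|\theta_t-\sigma\|^4\le C\ell(\theta_t)$, so $P_\sigma(\omega)>0$. Let $(\delta A,\delta Y)$ be induced by $\omega$, and choose $\eta$ inducing $(\Pi_1\delta A,-\delta Y\Pi_2)$. Then $J\eta=\Pi_1(J\omega)-(J\omega)\Pi_2=0$, so $\eta\in T_\sigma\mathcal C$. Moreover,
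$$P_\sigma(\omega+s\eta)=(1-s^2)^2P_\sigma(\omega).$$
Its second derivative at $s=0$ is negative, and Theorem 2 applies. ∎

**Remark 1.** We record some consequences of Theorem 1.

1. ***Optimal width.*** We have $\operatorname{rank}\Phi\le\min(m,p)$. If $m<d$ or $p<d$, the equality and less-than tasks cannot be fitted on any spanning dataset.

2. ***The earlier rate.*** The proof of (a) uses only $\mathcal H\succeq\mu I$. Taking $\mathcal H=I$ gives the rate of (Anon.) almost everywhere, with the same $\alpha$.

3. ***Assumption 3.1.*** This assumption asks that $\ell(t)\le C\ell_{\rm df}(\tau t)$ for some $C,\tau>0$ and all large $t$, where the two merged flows start at the same point. The surrogate trajectory is bounded, so $\dot\ell_{\rm df}\ge-K\ell_{\rm df}$ for some $K>0$. By (a), the assumption holds almost everywhere with $\tau=2\mu\alpha/K$. The constants depend on the initialization.

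   It does not hold everywhere. For the equality task on spanning data, all entries $G^\emptyset_{aj}=-T_{aaj}$ are negative. So we can choose $v=0$ and $Q_j\perp G_j^\emptyset$ with $Q_{jj}\ne0$ for every $j$. This point is critical for $\ell$, whereas $\ell_{\rm df}\to0$ by Theorem 1 of (Anon.).

4. ***Gaussian initialization.*** Let $p=m\ge2d$. Take independent centred Gaussian entries, of variance $1$ in $W_E$ and $1/m$ elsewhere. Then (1) holds with probability $1-O(e^{-cm})$.

   Indeed, the standard singular value bounds give $\sigma_d(W_E)\ge\sqrt m/6$ and $\sigma_1([W_Q,W_K,W_V])\le3$ with this probability. For large $m$, $C_E$ is then positive definite on the row space of $W_E$. Next, minimize $\|W_Vz\|$ subject to $\langle z,W_F\rangle=\|W_F\|$. By rotation invariance, $m\,z^TC_Vz$ is distributed as $\chi_1^2-\chi_m^2$.

5. ***Fixed readout.*** If $W_F\neq0$ is frozen, the proof of (c) applies with degree $6$ in place of $7$, and only $\lambda_d(C_E)>0$ is needed. When $p\ge d+3m$, Sylvester's law of inertia shows that this holds almost everywhere.

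The first inequality in (1) cannot be dropped, at any width. The proof is in Appendix A.3.

**Proposition 4.1.** *Consider the full model with $m\ge p\ge d$ on the equality task, with $n$ independent uniform strings of length $3$. With probability tending to $1$ as $n\to\infty$, the dataset is nondegenerate, and yet there is a nonempty open set of initializations with $\lambda_{\min}(C_V)<0$ from which $W_E\to0$ and $\ell\to F(0)>0$.*

## 5 Dynamics near a degenerate critical manifold

This section proves the avoidance result used in Steps 3 and 4. Achour et al. (2025) analyse non-strict saddles by blowing up a point, assuming that the leading Taylor term has isolated critical points on the sphere. That assumption fails here. We instead blow up a whole submanifold and use the limit direction supplied by (F2).

**Theorem 2.** *Let $k\ge3$. Let $\mathcal N$ be a submanifold of a Riemannian manifold, and let $f$ be a function that vanishes on $\mathcal N$ together with its derivatives of order below $k$. Assume all these objects are $C^{k+5}$. Let $P_\sigma$ be the degree-$k$ Taylor term of $f$ at $\sigma\in\mathcal N$.*

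*Consider the nonconstant trajectories of $-\nabla f$ that converge to some $\sigma\in\mathcal N$, with a limit direction $\omega$ at which $\nabla^2P_\sigma(\omega)$ has a negative eigenvalue. Their initial points form a null set.*

*Proof.* Cover $\mathcal N$ by countably many charts $(y,z)$ in which $\mathcal N=\{z=0\}$. In such a chart, $f=P_y(z)+O(\|z\|^{k+1})$, and the flow is
$$\dot z=Z_y(z)+O(\|z\|^k),\qquad \dot y=O(\|z\|^{k-1}),\qquad Z_y=-\Gamma_y\nabla P_y .$$
Here $\Gamma_y\succ0$ is the $zz$ block of the inverse metric at $(y,0)$.

Write $z=\rho u$ with $\|u\|=1$, and divide the vector field by $\rho^{k-2}$. This gives
$$y'=O(\rho),\qquad \rho'=\rho\langle u,Z_y(u)\rangle+O(\rho^2),\qquad u'=Z_y(u)-\langle u,Z_y(u)\rangle u+O(\rho). \tag{4}$$
By Taylor's formula, (4) extends to a $C^2$ vector field across $\rho=0$.

Take a trajectory as in the statement, with $\sigma=(y_*,0)$. The Hessian of $P_\sigma$ vanishes where $z=0$, so the $z$ component of $\omega$ is nonzero. Hence $u$ converges to a unit vector $u_*$, and $\nabla^2P_{y_*}(u_*)$ has a negative eigenvalue. Since $|\rho'|\le C\rho$, reaching $\rho=0$ takes infinite rescaled time. So $(y_*,0,u_*)$ is an equilibrium of (4), that is, $Z_{y_*}(u_*)=\lambda u_*$ for some $\lambda$. As $(\log\rho)'\to\lambda$ and $\rho\to0$, we have $\lambda\le0$.

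By Sylvester's law, $L=-\Gamma_{y_*}\nabla^2P_{y_*}(u_*)$ has an eigenvalue $\nu>0$. Homogeneity gives $Lu_*=(k-1)\lambda u_*$. Therefore $\nu$ is also an eigenvalue of the map that $L$ induces modulo $u_*$.

The sphere $\{y=y_*,\rho=0\}$ is invariant under (4). The linearization along it at $u_*$ is that induced map minus $\lambda I$, and so has the eigenvalue $\nu-\lambda>0$. By (F3), the tails of all the trajectories in question lie in a null set of the blown-up chart. Polar coordinates are a diffeomorphism for $\rho>0$, and the theorem follows. ∎

## 6 Additional related work

For fully connected linear networks, Bah et al. (2022) combine conservation laws, Łojasiewicz's theorem and strict saddle avoidance. Steps 1 and 2 follow that scheme. Du & Hu (2019) obtain rates for wide networks. Min et al. (2021) and Zhang & Peyré (2026) obtain explicit two-layer rates from conserved spectral quantities, the idea behind (2). These results concern products of unconstrained matrices, and do not cover a diagonal factor or a shared embedding.

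Step 4 is related to overparametrized matrix sensing, where Xiong et al. (2024) prove linear convergence from small initialization. The exponent $3/4$ in Lemma A.2 is known (Elhishi et al., 2026; see also Josz & Ouyang, 2026). We include a short proof for completeness.

For linear attention, Zhang et al. (2024) prove global convergence on in-context regression, with merged weights and a structured initialization. Zhang et al. (2025) compare merged and separate keys and queries on that task. Song et al. (2024) treat nonlinear attention under overparametrization and conditions on the initialization. We know of no earlier result that gives part (b) or (c) of Theorem 1.

## 7 Conclusion

Linear self-attention learns histogram tasks exponentially fast, for its true loss and its original weights, at the optimal width. Training the embedding can create attracting saddles, and two conserved spectral inequalities suffice to avoid them almost surely.

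Unlike the explicit solution of the surrogate problem in (Anon.), our argument does not describe the exceptional null set or bound the time spent near saddles. It also remains open whether the second inequality in (1) is needed, and whether spanning data suffice in the factored model when $d\le m\le2d-2$.

## References

Anonymous. Towards analyzing self-attention via linear neural networks. Manuscript.

E. M. Achour, U. L. Hryniewicz, M. Westdickenberg. Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268, 2025.

B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*, 2022.

S. Du, W. Hu. Width provably matters in optimization for deep linear neural networks. *ICML*, 2019.

A. Elhishi, C. Roux, A. d'Aspremont. Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289, 2026.

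V. Grandjean. On the limit set at infinity of a gradient trajectory of a semialgebraic function. *J. Differential Equations* 233, 2007.

C. Josz, W. Ouyang. Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553, 2026.

K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Annals of Mathematics* 152, 2000.

H. Min, S. Tarmoun, R. Vidal, E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*, 2021.

L. Shilnikov, A. Shilnikov, D. Turaev, L. Chua. *Methods of Qualitative Theory in Nonlinear Dynamics, Part I*. World Scientific, 1998.

M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

B. Song, B. Han, S. Zhang, J. Ding, M. Hong. Unraveling the gradient descent dynamics of transformers. arXiv:2411.07538, 2024.

G. Weiss, Y. Goldberg, E. Yahav. Thinking like transformers. *ICML*, 2021.

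N. Xiong, L. Ding, S. Du. How over-parameterization slows down gradient descent in matrix sensing. *ICLR*, 2024.

R. Zhang, S. Frei, P. Bartlett. Trained transformers learn linear models in-context. *JMLR*, 2024.

S. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

Y. Zhang, A. Singh, P. Latham, A. Saxe. Training dynamics of in-context learning in linear attention. *ICML*, 2025.

## A Appendix

### A.1 Additional lemmas

The first lemma is the usual passage from symmetries to conservation laws, as in Lemma A.1 of (Anon.).

**Lemma A.1.** *The merged model conserves each $\|Q_j\|^2-v_j^2$. The factored model conserves $C_Q$, $C_V$ and each $\|b_j\|^2-\|W_V^Te_j\|^2$. The full model conserves $C_E$, $C_Q$ and $C_V$.*

*Proof.* Suppose $L$ is self-adjoint and $\ell(e^{sL}\theta)=\ell(\theta)$ for all $s$ and $\theta$. Then $\frac d{dt}\langle\theta,L\theta\rangle=-2\langle\nabla\ell,L\theta\rangle=0$. Apply this to the following symmetries, with $Z$ symmetric and $D$ diagonal:

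* $(Qe^{sD},e^{-sD}v)$ in the merged model;
* $(W_Qe^{sZ},W_Ke^{-sZ})$ and $(W_Ve^{sZ},e^{-sZ}W_F)$ in the other two models;
* $(e^{sD}W_K,e^{-sD}W_V)$ in the factored model;
* $(W_Ee^{sZ},e^{-sZ}W_Q,e^{-sZ}W_K,e^{-sZ}W_V)$ in the full model. ∎

**Lemma A.2.** *In cases (b) and (c), if $\theta_t\to\sigma\in\Omega$ and $\Phi(\sigma)=M$, then $\|\theta_t-\sigma\|=O(\ell(\theta_t)^{1/4})$.*

*Proof.* Work near $\sigma$, where $\theta\mapsto(A,Y)$ is a submersion. Put $\Delta=AY-M$, $G=\mathcal H\Delta$, $\delta=\|\Delta\|>0$ and $\tau=\varepsilon\sqrt\delta$. Let $\Pi_1$ and $\Pi_2$ be the spectral projections of $AA^T$ and $Y^TY$ for the interval $[0,\tau^2]$. Then
$$\tau\|G-\Pi_1G\Pi_2\|\le\|A^TG\|+\|GY^T\|\le C\|\nabla\ell\| .$$
Both $\|\Pi_1M\|$ and $\|M\Pi_2\|$ are at most $C\tau+\delta$. Writing $\Delta=AY-MM^+M$ therefore gives $\|\Pi_1\Delta\Pi_2\|\le C(\tau^2+\delta^2)$. Hence
$$\mu\delta^2\le\langle G,\Delta\rangle\le C\|\nabla\ell\|\,\delta/\tau+C\delta(\varepsilon^2\delta+\delta^2).$$
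For a small fixed $\varepsilon$ and all small $\delta$, this yields $\|\nabla\ell\|\ge c\,\delta^{3/2}\ge c'\ell^{3/4}$. The remaining length $\int_t^\infty(-\dot\ell)/\|\nabla\ell\|$ is thus $O(\ell^{1/4})$. ∎

### A.2 Proof of Lemma 3.1

*Part 1.* With probability tending to $1$, every string occurs. The count vectors $(N-1)e_a+e_j$, for $j\in[d]$, then make $H_a$ positive definite.

The entries of $G^\emptyset$ and $(W^S)^TG^S$ are homogeneous rational functions of the symmetric tensor $T$. We first show that the relevant ones are not identically zero. For (N1), the linear form $G^\emptyset_{aj}=-\sum_lT_{ajl}M_{al}$ is nonzero whenever row $a$ of $M$ is nonzero.

For (N2), put $Z=[d]\setminus S$, let $M_Z$ be the corresponding submatrix of columns, and fix $l\in S$ and $j\in Z$. Given a positive vector $z\in\mathbb R^Z$, choose a basis $x_1,\dots,x_{|S|}$ of the subspace $\{x:x_Z=x_lz\}$ consisting of positive vectors. Set
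$$T=\sum_ix_i^{\otimes3}+\varepsilon\,\mathbf 1^{\otimes3}.$$
At $\varepsilon=0$ every block $(H_a)_{SS}$ is positive definite, and $W^S$ agrees with $M$ on this subspace. Thus $W^S_l=M_l+M_Zz$ and $(W^S-M)\mathbf 1=M_Z(z-\mathbf 1)$ at $\varepsilon=0$.

A term $x^{\otimes3}$ of $T$ contributes $D_x(W-M)xx^T$ to $\nabla F(W)$. The vector $\phi=e_j-z_je_l$ is orthogonal to every $x_i$. Therefore
$$\langle W_l^S,G^S\phi\rangle=\varepsilon(1-z_j)\big\langle M_l+M_Zz,\ M_Z(z-\mathbf 1)\big\rangle+O(\varepsilon^2).$$
The coefficient of $\varepsilon$ is nonzero when $z$ is a large multiple of a positive vector outside $\ker M_Z$.

It remains to show that a nonzero homogeneous polynomial $g$ vanishes at the empirical tensor with probability tending to $0$. A cubic form that vanishes on all count vectors of sum $N\ge3$ is zero, by polynomial interpolation on the simplex lattice. Hence the tensors $c^{\otimes3}$ affinely span the hyperplane $\sum T_{ajl}=N^3$, and their covariance is nondegenerate along it.

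The restriction of $g$ to this hyperplane is nonzero. Let $g_r$, of degree $r$, be its lowest nonzero Taylor term at $\mathbb ET$. By the central limit theorem, $n^{r/2}g(T)$ converges in law to $g_r$ evaluated at a nondegenerate Gaussian. That limit is almost surely nonzero, which proves Part 1.

*Part 2.* We first compute at $T=\mathbb ET$. Put $K=N-1$ and fix $a$. Weighting by $c_a$ turns the law of $c$ into that of $e_a+c'$, where $c'$ counts $K$ uniform symbols. For $x\in\mathbb R^d$, put $s=\frac1d\sum_jx_j$ and $h=Ks+x_a$. Then
$$\tfrac dN(H_ax)_j=\tfrac Kd(x_j-s+h)+h\,\mathbb 1_{j=a},\qquad \tfrac dN\,x^TH_ax=h^2+\tfrac Kd\|x-s\mathbf 1\|^2 .$$
Since $Ns=h-(x_a-s)$, the second identity gives $\mu\ge(dN)^{-O(1)}$. Also $T_{ajl}\ge d^{-3}$, so every column of $G^\emptyset$ has an entry at most $-d^{-3}$.

Let $S$ be nonempty and proper. Take $x$ to be row $a$ of $W^S-M$, and put $t_a=\sum_{j\notin S}M_{aj}$. Row $a$ of $G^S$ sums to $N^2h/d$. The normal equations are
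$$x_j=s-h-(dh/K)\,\mathbb 1_{j=a}\qquad(j\in S).$$
If $a\in S$, put $\kappa=(2+d/K)/N$. The assumption on $N$ gives $\kappa\le\frac12$. Solving the equations gives $s=\kappa h$ and
$$-h=\frac{t_a}{d\kappa+|S|(1-\kappa)+d/K},\qquad x_j\ge-(1-\kappa)h\quad(j\in S).$$
If $a\notin S$, put $L=d+|S|(K-1)\le dK$. Then
$$-h=\frac{Kt_a+(d-|S|)M_{aa}}L,\qquad x_j=\frac{(K-1)t_a+dM_{aa}}L\quad(j\in S).$$
In both cases $h\le-t_a/(2d)$ and $W^S_{aj}\ge t_a/(4d)$ for $j\in S$. Some $t_a$ is at least $1$, so
$$\big((W^S)^TG^S\mathbf 1\big)_j\le-N^2/(8d^3)\qquad(j\in S).$$

All these quantities are built from $T$ and $M$ by a bounded number of matrix products and by inverting principal blocks of the $H_a$. Within distance $(dN)^{-O(1)}$ of $\mathbb ET$, they are therefore $(dN)^{O(1)}$-Lipschitz, uniformly in $S$. So nondegeneracy holds whenever every entry of $T$ is within $(dN)^{-C'}$ of its mean, for an absolute constant $C'$. Each of the $d^3$ entries is an average of independent variables in $[0,N^3]$. Hoeffding's inequality and a union bound finish the proof. ∎

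### A.3 Proof of Proposition 4.1

Nondegeneracy follows from Lemma 3.1. At $T=\mathbb ET$, the multinomial moments give
$$H:=-G^\emptyset=a\mathbf 1\mathbf 1^T+bI,\qquad a=\frac6{d^2}+\frac6{d^3},\qquad b=\frac3d+\frac{12}{d^2}.$$
Note that $ad<3b$. Choose
$$W_QW_K^T=-\mathrm{Diag}(1,6,\dots,6),\qquad W_V=\tfrac12e_1e_1^T,\qquad W_F=2e_1 .$$
Then $\lambda_{\min}(C_V)<0$. If $x_1,\dots,x_p$ are the columns of $W_E$, then $\ell=F(0)+P(W_E)+O(\|W_E\|^6)$, where
$$P=x_1^THD_{x_1}x_1+6\sum_{i\ge2}x_i^THD_{x_1}x_i .$$

At $E_*=[\mathbf 1,0,\dots,0]$ we have $P>0$ and $\nabla P=3(ad+b)E_*$. The Hessian there is block diagonal in the columns. It equals $2ad+6b$ on variations of $x_1$ orthogonal to $\mathbf 1$, and is at least $12b$ on the other columns. Both numbers exceed $3(ad+b)$. So $E_*/\|E_*\|$ is a nondegenerate local minimum of $P$ on the unit sphere.

Choose a small closed cap around this minimum on which $P>0$, and on whose boundary $-\nabla_{\rm sph}P$ points strictly inward. Both properties persist under small changes of $T$ and of the other four matrices. By the law of large numbers, the empirical $T$ is close enough to $\mathbb ET$ with probability tending to $1$.

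Write $W_E=\rho u$ with $\|u\|=1$. The flow satisfies
$$\dot\rho=-3\rho^2P(u)+O(\rho^5),\qquad \dot u=-\rho\,\nabla_{\rm sph}P(u)+O(\rho^4),$$
and the other matrices move at speed $O(\rho^3)$.

Start with $u$ in the interior of the cap, $\rho=\rho_0>0$ small, and the other matrices near the chosen values. While those matrices remain near these values, $u$ stays in the cap and $\dot\rho\le-c\rho^2$. Their total displacement is therefore $O(\rho_0^2)$, so for small $\rho_0$ they remain near these values forever. Hence $\rho\to0$ and $\ell\to F(0)$ from an open set of initializations. ∎
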